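# Sparse additive regression with random effect sizes under arbitrary linkage disequilibrium via noisy screening

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Additive models with random networks were proposed to find quantitative trait loci (QTL) quickly from dependent samples. Their known excess risk bound decays like the inverse square root of the sample size, with a constant that grows with the number of SNPs. When few loci are causal, exhaustive search attains the inverse of the sample size. Efficient methods have been known to do so only under restrictions on linkage disequilibrium (LD) or on the positions of the loci.

**Results:** We remove both restrictions when the effect sizes are random, for instance Gaussian, or arbitrary up to a small random relative perturbation. Consider a bounded additive trait with $k$ causal loci among $d$ SNPs, and $n$ observations that are $m$-dependent. For fixed confidence and perturbation size, our algorithm has excess risk $k^2(nd)^{o(1)}(m+1)/n$ and uses $k^2(nd)^{1+o(1)}$ arithmetic operations. This holds for every genotype distribution and every placement of the loci. When each locus is also separated from small sets of other SNPs by a corresponding multiple of the noise level, the loci are identified exactly. The analysis covers sparse linear regression with random coefficients and any design matrix.

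## 1 Introduction

A QTL study looks for the few SNPs that influence a trait among many correlated candidates. Wang *et al.* (2018) approached this task with an additive model built from random networks (FNAM). They wanted non-linear effects, running time linear in the size of the data, and a guarantee for dependent samples. With $h$ hidden nodes per SNP and effective sample size $n^{(m)}=\lfloor n/(m+1)\rfloor$, their proof bounds the estimation error by roughly $\sqrt{hd\log n^{(m)}/n^{(m)}}$. This is uninformative in their own study, where $d=3123$ and $n=749$.

If only $k$ SNPs are causal, searching all subsets gives error of order $k/n^{(m)}$ up to logarithms, whatever the LD. The search takes time $d^{\Omega(k)}$. The Lasso is efficient, but without an eigenvalue condition its error can be of order $n^{-1/2}$. Genotype matrices contain many nearly collinear columns, so such conditions are hard to justify.

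Quantitative genetics commonly makes another kind of assumption: the effect sizes are random (Guan and Stephens, 2011; Meuwissen *et al.*, 2001). We show that one random amplitude per causal locus can replace every assumption on LD. Our contributions are the following.

- For any design, any support and random amplitudes, we give a polynomial-time algorithm whose total squared error is $k^2(d\Gamma)^{o(1)}$ times the squared noise level. Here $\Gamma$ bounds the signal-to-noise ratio. A variant has the factor $(k\log\Gamma)^{O(\log\log d)}d^{o(1)}$.
- For bounded additive traits with random amplitudes, we obtain the learning rate $k^2(nd)^{o(1)}/n^{(m)}$. For fixed $k$ and $m$, and $d$ polynomial in $n$, this is $n^{-1+o(1)}$, reached in almost linear time.
- Under the same assumptions, the selected SNPs approximately reproduce the effect of each causal locus separately. This gives exact identification of sufficiently separated loci.

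**Notation:** $X$ is the $n\times d$ SNP matrix, with columns $\mathbf x_j$, and $\mathbf y\in\mathbb R^n$ is one phenotype. Several phenotypes can be treated one at a time. SNP $j$ is represented by a subspace $V_j\subset\mathbb R^n$ of dimension at most $h$. For $R\subset\{1,\dots,d\}$, $P_R$ is the orthogonal projection onto $\sum_{j\in R}V_j$, and $P_R^\perp=I-P_R$. The norm $\|\cdot\|$ is Euclidean, and $\varphi$ is the standard normal density. Throughout, $d\ge16$ and $0<\delta<1$. The letter $C$ denotes constants depending only on $h$.

## 2 Related work

Subset selection attains the fast prediction rate for every design (Bunea *et al.*, 2007). Convex methods attain it under restricted eigenvalue or compatibility conditions, both for linear models (Bickel *et al.*, 2009) and for additive models (Koltchinskii and Yuan, 2010; Meier *et al.*, 2009).

There is substantial evidence that some assumption is needed. Zhang *et al.* (2014) proved conditional hardness for efficient estimators that must return $k$ variables. Zhang *et al.* (2017) exhibited designs on which a broad class of penalized estimators has local optima with error of order $n^{-1/2}$. Gupte *et al.* (2024) derived hardness from lattice problems. These results allow the coefficients to be coordinated with the design.

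Kelner *et al.* (2021, 2023) gave efficient algorithms for ill-conditioned Gaussian designs with small treewidth or few outlying eigenvalues. For general covariances, their running time remains $d^{\Omega(k)}$.

The closest result is that of Chandrasekaran *et al.* (2025). It allows any design and any coefficient values, and uses $\mathrm{poly}(k,\log d)$ samples when the *support* is uniformly random. Our assumption is complementary: the support is arbitrary and the *values* are random. Causal loci may therefore be concentrated in the worst region of LD. Our dependence on $d$ is weaker than theirs. To our knowledge, no polynomial-time method was known to use $d^{o(1)}$ samples for arbitrary designs and supports at polynomially large signal-to-noise ratios, even with Gaussian coefficients.

Our setting is a form of smoothed analysis (Spielman and Teng, 2004). Kalai and Teng (2008) and Chandrasekaran and Klivans (2025) obtained learning algorithms by perturbing the input distribution, which we leave untouched.

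The algorithm borrows two ideas. Multiplying the sampling weights of violated constraints is due to Clarkson (1995). Adding noise to limit what adaptive choices reveal is familiar from adaptive data analysis and selective inference (Dwork *et al.*, 2015; Russo and Zou, 2016; Tian and Taylor, 2018). We use the noise to keep the true effect sizes partly random.

## 3 New screening algorithm for additive models with random networks

We use the hypothesis space from the theoretical analysis of Wang *et al.* (2018), where every SNP has its own output weights:

$$V_j=\operatorname{span}\{\tanh(v_{lj}\mathbf x_j+b_l\mathbf 1):1\le l\le h\}.$$

The hidden weights $v_{lj}$ and $b_l$ are independent and uniform on $(0,1)$.

For genotypes in $\{0,1,2\}$, three nodes almost surely span all functions of a SNP. Indeed, the determinant of their values is real analytic in the hidden weights. It is not identically zero, since suitable real weights make its rows approach $(1,1,1)$, $(-1,1,1)$ and $(-1,-1,1)$.

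The algorithm accepts arbitrary subspaces. In particular, $V_j=\operatorname{span}(\mathbf x_j)$ gives sparse linear regression. The data satisfy

$$\mathbf y=\mathbf f+\boldsymbol\xi,\qquad \mathbf f=\sum_{j\in S}w_j\boldsymbol\psi_j,\qquad \boldsymbol\psi_j\in V_j,\qquad |S|=k\ge1.\tag{1}$$

The support $S$, the shapes $\boldsymbol\psi_j$ and the amplitudes $w_j$ are unknown. We are given $\sigma>0$ and $\Gamma\ge4$ such that

$$\|P_R\boldsymbol\xi\|^2\le\sigma^2|R|\quad\text{for all }R,\qquad \|\boldsymbol\psi_j\|\le\Gamma\sigma\quad\text{for all }j\in S.\tag{2}$$

For independent sub-Gaussian noise, the first condition holds with high probability when $\sigma^2$ is the variance parameter times a logarithm.

Random amplitudes do not rescue ordinary forward selection. Let the causal columns be $(1,0,0)$ and $(0,1,0)$. Add decoy columns $(\cos\theta,\sin\theta,\epsilon)$, with $\theta$ on an $\epsilon^2$-grid of $[\pi/6,\pi/3]$. For any unit signal with direction in this arc, forward selection first takes the nearest decoy. The squared residual is about $\epsilon^2$, but no second column reduces it by more than $O(\epsilon^4)$. The first choice has adapted to the amplitudes so precisely that it hides the causal columns.

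Our algorithm limits this adaptation. A SNP that improves the fit only has its sampling rate raised, and improvements are measured on a noisy copy of the phenotype.

Put $L=\log(d\Gamma)$. There are two parameter schedules.

| Schedule | Promotions $T$ | Rounds $N$ | $\Lambda$ | $p$ |
|---|---|---|---|---|
| Fixed | $\lceil(L/\log L)^{1/3}\rceil$ | $T^2$ | $\Gamma^{1/N}$ | $0$ |
| Random | $\lceil(\log d/\log\log d)^{1/2}\rceil$ | $\lceil\log_2\Gamma\rceil$ | $2$ | $\log(2z)$ |

In both cases,

$$D=d^{1/T},\qquad z=2\sqrt h+2\sqrt{2\log(2DN)},\qquad \Theta=(N/\delta)^p,$$

$$\bar s_t=\sigma N\sqrt D\,\Theta\,\Lambda^{N-t}\qquad(0\le t\le N).$$

Note that $z>4$ and $\bar s_0\ge\Gamma\sigma$.

**Algorithm 1** Noisy screening.

**Input:** $\mathbf y$, the subspaces $V_1,\dots,V_d$, the numbers $\sigma,\Gamma,\delta$, and a schedule.

**Initialize** $R_0=\emptyset$ and the rates $\lambda_j=1/d$ for all $j$.

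For $t=1,\dots,N$, using fresh random draws:

1. Draw $u$ uniformly from $(0,1)$. Form $R_t'$ by adding each $j$ to $R_{t-1}$ independently with probability $1-e^{-u\lambda_j}$.
2. Draw $U_t$ uniformly from $(0,1)$ and $\mathbf g_t\sim\mathcal N(0,I)$. Set $s_t=\bar s_tU_t^p$.
3. For every $j\notin R_t'$, let $Q_j=P_{R_t'\cup\{j\}}-P_{R_t'}$. If $\|Q_j(\mathbf y+s_t\mathbf g_t)\|>zs_t$, *promote* $j$ by multiplying $\lambda_j$ by $D$.
4. Set $R_t=R_t'\cup\{j:\lambda_j=1\}$.

**Output:** $R=R_N$ and the least squares fit $\hat{\mathbf f}=P_R\mathbf y$.

A SNP enters the selected set at the latest after $T$ promotions, and is never promoted again. The algorithm needs neither $k$ nor the law of the amplitudes.

### 3.1 Time complexity analysis

We count exact arithmetic operations and random draws. Keep the residuals of all $hd$ columns after projection onto the selected span. Adding one SNP updates these residuals in $O(ndh^2)$ operations by Gram–Schmidt. Step 3 has the same cost. The total is $O(ndh^2(|R|+N))$, which is always polynomial in $n$, $d$ and $\log\Gamma$. On the event of Theorem 1 below, it is $O(nd\Delta)$.

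## 4 Generalization ability analysis

We first specify how much randomness is needed.

**Definition:** The amplitudes are *$A$-generic* if, for each $j\in S$, the conditional law of $w_j$ given the other amplitudes has density at most $A\varphi$.

Independent centred Gaussian effects are 1-generic, since their unknown and unequal variances can be absorbed in the $\boldsymbol\psi_j$. Independent amplitudes uniform on $[1-\tau,1+\tau]$, with $0<\tau\le1$, are $(10/\tau)$-generic. This second case describes arbitrary effects with a small relative perturbation.

**Theorem 1:** Fix any subspaces, support, shapes and noise vector satisfying (2), and let the amplitudes in (1) be $A$-generic. With probability at least $1-4\delta$ over the amplitudes and the algorithm,

$$|R|\le\Delta,\qquad \sum_{j\in S}\|P_R^\perp w_j\boldsymbol\psi_j\|\le\sigma\sqrt\Delta,\qquad \|\hat{\mathbf f}-\mathbf f\|^2\le2\sigma^2\Delta.\tag{3}$$

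For the fixed schedule one may take

$$\Delta=k^2(A/\delta)^4\exp\{CL^{2/3}(\log L)^{1/3}\}.\tag{4}$$

For the random schedule, provided $\Gamma\le2^d$, one may take

$$\Delta=\Big(\frac{Ak\log\Gamma}{\delta}\Big)^{C\log\log d}\exp\{C\sqrt{\log d\,\log\log d}\}.\tag{5}$$

We next consider prediction for new individuals.

**Definition:** A sequence $(Z_i)$ is *$m$-dependent* if $(Z_1,\dots,Z_i)$ is independent of $(Z_{i+m+1},Z_{i+m+2},\dots)$ for every $i$.

Let $Z_i=(X_i,\xi_i)$, $1\le i\le n$, be identically distributed and $m$-dependent, with $n\ge m+1$. The genotype $X_i$ has an arbitrary law $\rho_{\mathcal X}$ on $\{0,1,2\}^d$, and $E(\xi_i\mid X_i)=0$. We observe $X_i$ and

$$y_i=f_\rho(X_i)+\xi_i,\qquad f_\rho(x)=\sum_{j\in S}w_j\psi_j(x_j).$$

Take $h=3$. Let $f_{\mathbf z}$ be any least squares additive predictor on the selected SNPs, and let $\pi$ clip values to $[-\kappa,\kappa]$.

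**Theorem 2:** Suppose the amplitudes are $A$-generic and independent of $(Z_i)$. Suppose $|\xi_i|\le\kappa$ and $\|\psi_j\|_\infty\le\kappa$, and that $\|f_\rho\|_\infty\le\kappa$ with probability at least $1-\delta$. Run the fixed schedule with

$$\Gamma=4n,\qquad \sigma^2=5\kappa^2(m+1)\log(2dn/\delta).$$

Then, with $L=\log(4nd)$ and with probability at least $1-7\delta$,

$$\|\pi(f_{\mathbf z})-f_\rho\|_{L^2_{\rho_{\mathcal X}}}^2\le\frac{\kappa^2k^2(A/\delta)^5\exp\{CL^{2/3}(\log L)^{1/3}\}}{n^{(m)}}.$$

The exponential factor is $(nd)^{o(1)}$. The power of $n^{(m)}$ is the parametric one: if every observation is repeated $m+1$ times, estimating the amplitude of one known locus in regular noise already costs order $1/n^{(m)}$.

We use two published inequalities. The first is Theorem 2.1 of Hsu *et al.* (2012). The second follows from Theorems 9.4, 9.5 and 11.2 of Györfi *et al.* (2002).

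**Lemma 3:** Let $x>0$.

(i) Let $\boldsymbol\eta$ have independent centred coordinates, each bounded by $\kappa$ in absolute value or distributed as $\mathcal N(0,\kappa^2)$. Let $Q$ be an orthogonal projection of rank at most $r$. With probability at least $1-e^{-x}$,
$$\|Q\boldsymbol\eta\|^2\le\kappa^2(r+2\sqrt{rx}+2x).$$

(ii) Let $\mathcal M$ be a linear function space of dimension at most $r$, and let $\|f\|_\infty\le\kappa$. Given $n'$ independent draws $X_i$ from $\rho_{\mathcal X}$, with probability at least $1-e^{-x}$ every $g\in\mathcal M$ satisfies
$$n'\|\pi(g)-f\|^2_{L^2_{\rho_{\mathcal X}}}\le8\sum_i\big(\pi(g)(X_i)-f(X_i)\big)^2+C\kappa^2\big((r+1)\log(2n')+x\big).$$

The next lemma is the main step. If much of a causal effect remains outside the selected span, the noisy copies reveal its amplitude precisely. But any round that greatly increases this precision is likely to promote the locus, and only $T$ promotions are possible.

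**Lemma 4:** Under the assumptions of Theorem 1, with probability at least $1-\delta$,

$$\sum_{j\in S}\|P_{R_t}^\perp\boldsymbol\psi_j\|\le\Xi\,\bar s_t\qquad\text{for all }0\le t\le N,$$

where

$$\Xi=\begin{cases}(Ak/\delta)(2\Lambda)^T(1+z)^N&\text{for the fixed schedule,}\\ k\,(2^TAk/\delta)^{80p}&\text{for the random schedule.}\end{cases}$$

**Proof:** Fix $j\in S$. Define

$$r_0=\|\boldsymbol\psi_j\|,\qquad r_t=\|P_{R_t'}^\perp\boldsymbol\psi_j\|,\qquad J_t=1+\sum_{i=1}^t\frac{r_i^2}{s_i^2}.$$

The sequence $r_t$ is non-increasing. Since $s_t\le\bar s_t$ and $r_0\le\bar s_0$,

$$\|P_{R_t}^\perp\boldsymbol\psi_j\|\le r_t\le\bar s_t\sqrt{J_t}\le\bar s_t\sqrt{J_N}\qquad(0\le t\le N).\tag{6}$$

It therefore suffices to bound $J_N$.

Condition on the other amplitudes. By genericity, the expectation of any non-negative function of the run is at most $A$ times its expectation when $w_j$ is standard normal. We work under this normal law, with expectation $E_0$ and probability $P_0$.

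*The conditional law of the amplitude.* We have $\mathbf y=w_j\boldsymbol\psi_j+\mathbf c$ for a fixed vector $\mathbf c$. Every projection $Q_l$ in Step 3 satisfies $Q_l=Q_lP_{R_t'}^\perp$. Hence round $t$ uses $\mathbf y$ and $\mathbf g_t$ only through

$$\mathbf o_t=P_{R_t'}^\perp(w_j\boldsymbol\psi_j+\mathbf c+s_t\mathbf g_t).$$

Let $\mathcal F_t$ be generated by $(R_i',U_i,\mathbf o_i)_{i\le t}$. It determines $R_t$ and all rates after round $t$.

We claim that, given $\mathcal F_t$, the amplitude $w_j$ is normal with variance $1/J_t$. This holds for $t=0$. Given $\mathcal F_{t-1}$, the pair $(R_t',U_t)$ is independent of $w_j$. Given also this pair, $\mathbf o_t$ is a Gaussian linear observation of $w_j$ with precision $r_t^2/s_t^2$. Bayes' formula adds this precision to $J_{t-1}$, which proves the claim.

*The chance of promotion.* Let $I_t$ indicate that $j$ is promoted in round $t$, so that $\sum_tI_t\le T$. Put $G_t=\sqrt{J_t/J_{t-1}}$.

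Suppose $r_t>0$. Then $j\notin R_t'$, and the unit vector $\mathbf e=P_{R_t'}^\perp\boldsymbol\psi_j/r_t$ lies in the range of $Q_j$. Thus $j$ is promoted whenever $|\langle\mathbf o_t,\mathbf e\rangle|>zs_t$. Given $(\mathcal F_{t-1},R_t',U_t)$, the variable $\langle\mathbf o_t,\mathbf e\rangle/s_t$ is normal with variance

$$1+\frac{r_t^2}{s_t^2J_{t-1}}=G_t^2.$$

Whatever its mean, its density is at most $1/(2G_t)$. Therefore

$$P_0(I_t=0\mid\mathcal F_{t-1},R_t',U_t)\le z/G_t.\tag{7}$$

If $r_t=0$, then $G_t=1$ and (7) is trivial.

By (6), $r_t\le r_{t-1}\le\Lambda\bar s_t\sqrt{J_{t-1}}$. We can thus write

$$G_t=(1+\gamma_t^2U_t^{-2p})^{1/2},\qquad \gamma_t=\frac{r_t}{\bar s_t\sqrt{J_{t-1}}}\le\Lambda,\tag{8}$$

where $\gamma_t$ is determined before $U_t$ is drawn.

*Fixed schedule.* Here $p=0$, so $G_t\le2\Lambda$. By (7),

$$E_0\big[G_t(2\Lambda)^{-I_t}\mid\mathcal F_{t-1},R_t',U_t\big]\le1+G_t\cdot z/G_t=1+z.$$

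Multiply over $t$ and condition successively. Since $\prod_tG_t=\sqrt{J_N}$ and $\sum_tI_t\le T$,

$$E_0\sqrt{J_N}\le(2\Lambda)^T(1+z)^N.$$

Return to the true law at the cost of a factor $A$, and sum over $j\in S$. Markov's inequality and (6) give the assertion.

*Random schedule.* Here $\Lambda=2$ and $p>1$. Condition on $(\mathcal F_{t-1},R_t')$, and set $q=\gamma_t^{1/p}\le2$. By (8) and the monotonicity of $\ell_p$ norms,

$$G_t^{1/(2p)}=\big(1+(q/U_t)^{2p}\big)^{1/(4p)}\le\big(1+(q/U_t)^2\big)^{1/4}.$$

Consequently, the conditional expectation satisfies

$$E_0G_t^{1/(2p)}-1\le q\int_0^\infty\big[(1+u^{-2})^{1/4}-1\big]\,du\le3q.$$

For the last step, bound the integrand by $u^{-1/2}$ on $(0,1)$ and by $u^{-2}/4$ on $(1,\infty)$. The inequality $x^{1/40}\le1+(x-1)/40$ now gives

$$E_0G_t^{1/(80p)}\le1+3q/40.$$

The event $U_t\le q/e$ has probability $q/e$. On this event $G_t\ge e^p=2z$, so (7) implies $E_0I_t\ge q/(2e)$. Since $G_t\ge1$,

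$$E_0\big[G_t^{1/(80p)}2^{-I_t}\big]\le E_0G_t^{1/(80p)}-\tfrac12E_0I_t\le1+\frac{3q}{40}-\frac q{4e}\le1.$$

Successive conditioning yields the unconditional bound

$$E_0\big(\sqrt{J_N}\big)^{1/(80p)}\le2^T.$$

Under the true law, $\sqrt{J_N}$ therefore exceeds $(2^TAk/\delta)^{80p}$ with probability at most $\delta/k$. A union bound over $S$, together with (6), completes the proof. □

We now show that few SNPs are selected as long as the unexplained signal is comparable to the added noise.

**Lemma 5:** Assume (1) and (2), and let $B\ge1$. Let $\mathcal G_t$ be the event that

$$s_i\ge\sigma N\sqrt D\quad\text{and}\quad\|P_{R_{i-1}}^\perp\mathbf f\|\le Bs_i\qquad\text{for all }1\le i\le t.$$

Then $E\big[|R_N|\,\mathbf 1_{\mathcal G_N}\big]\le110N^2DB^2$.

**Proof:** Condition on all amplitudes and on $U_1,\dots,U_N$. The event $\mathcal G_t$ is then determined before round $t$ begins.

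Let $W_t=\sum_j\lambda_j$ after round $t$. Let $M_t$ count the SNPs added by Step 1 in the first $t$ rounds. Then $W_0=1$ and $M_0=0$. Every SNP added by Step 4 has rate one, so $|R_t|\le M_t+W_t$.

Condition further on the first $t-1$ rounds, and suppose that $\mathcal G_t$ holds. Write $W=W_{t-1}$ and $M=M_{t-1}$, and let $\lambda_j$ denote the rates at the start of round $t$.

Realize Step 1 with independent exponential clocks of rates $\lambda_j$. Let $R(u)$ consist of $R_{t-1}$ and the SNPs whose clocks have rung by time $u$. Thus $R_t'=R(u)$ at an independent uniform time. For $F(R)=\|P_R\mathbf y\|^2$, the forward equation of this finite Markov chain is

$$\frac{d}{du}EF(R(u))=E\sum_j\lambda_j\big[F(R(u)\cup\{j\})-F(R(u))\big].$$

At the set $R_t'$, the bracket equals $\|Q_j\mathbf y\|^2$, where $Q_j=0$ for $j\in R_t'$. Integration over $u\in(0,1)$ gives

$$E\sum_j\lambda_j\|Q_j\mathbf y\|^2=E\|(P_{R(1)}-P_{R_{t-1}})\mathbf y\|^2.$$

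The projection on the right is dominated by both $P_{R_{t-1}}^\perp$ and $P_{R(1)}$. Also, $E|R(1)|\le M+2W$. From (2) and $\mathcal G_t$ we obtain

$$E\sum_j\lambda_j\|Q_j\mathbf y\|^2\le2B^2s_t^2+2\sigma^2(M+2W).\tag{9}$$

A promotion of $j$ requires $\|Q_j\mathbf y\|>zs_t/2$ or $\|Q_j\mathbf g_t\|>z/2$. By Lemma 3(i), the second event has probability at most $1/(DN)$. Since $z^2\ge8$, the probability of promotion given $R_t'$ is at most

$$\frac{\|Q_j\mathbf y\|^2}{2s_t^2}+\frac1{DN}.$$

A promotion adds at most $D\lambda_j$ to the total rate. Using (9) and $s_t^2\ge\sigma^2N^2D$,

$$EW_t\le W+\frac WN+DB^2+\frac{M+2W}{N^2},\qquad EM_t\le M+W.$$

Hence the potential $\Phi_t=W_t+M_t/N$ has conditional expectation at most $(1+4/N)\Phi_{t-1}+DB^2$ on $\mathcal G_t$. The events $\mathcal G_t$ decrease, so

$$E[\Phi_t\mathbf 1_{\mathcal G_t}]\le(1+4/N)\,E[\Phi_{t-1}\mathbf 1_{\mathcal G_{t-1}}]+DB^2.$$

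Iterating from $\Phi_0=1$ gives $E[\Phi_N\mathbf 1_{\mathcal G_N}]\le e^4(1+NDB^2)$. Finally, $|R_N|\le N\Phi_N$ and $2e^4<110$. □

**Proof of Theorem 1:** Put $\omega=\sqrt{2\log(2Ak/\delta)}$. Each of the following events has probability at least $1-\delta$:

- the conclusion of Lemma 4;
- $\max_j|w_j|\le\omega$, by genericity and the normal tail bound;
- $\min_tU_t\ge\delta/N$, by a union bound.

On their intersection, $s_t\ge\bar s_t/\Theta\ge\sigma N\sqrt D$ and

$$\|P_{R_{t-1}}^\perp\mathbf f\|\le\omega\Xi\bar s_{t-1}\le\omega\Xi\Lambda\Theta s_t.$$

Thus $\mathcal G_N$ holds with $B=\omega\Xi\Lambda\Theta$. By Lemma 5 and Markov's inequality, outside a further event of probability $\delta$,

$$|R|\le\Delta_0:=110N^2DB^2/\delta.$$

Lemma 4 at $t=N$ gives

$$\sum_{j\in S}\|P_R^\perp w_j\boldsymbol\psi_j\|\le\omega\Xi\bar s_N\le\sigma N\sqrt D\,B\le\sigma\sqrt{\Delta_0}.$$

By orthogonality and (2),

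$$\|\hat{\mathbf f}-\mathbf f\|^2=\|P_R^\perp\mathbf f\|^2+\|P_R\boldsymbol\xi\|^2\le2\sigma^2\Delta_0.$$

It remains to bound $\Delta_0$. For the fixed schedule,

$$\log D\le L/T,\qquad T\log\Lambda\le L/T,\qquad N\log(1+z)\le CT^2\log L.$$

Each is at most $CL^{2/3}(\log L)^{1/3}$. Since $k\le d$, we also have $\omega^2\le CLA/\delta$. This gives (4).

For the random schedule, $N\le d$, and hence $p\le C\log\log d$. Both $\log D$ and $Tp$ are at most $C\sqrt{\log d\,\log\log d}$. Together with $N\le3\log\Gamma$, this gives (5). □

**Proof of Theorem 2:** Split the observations into the $m+1$ residue classes modulo $m+1$. Within each class they are independent. Write $\ell=\log(2dn/\delta)$, so $\ell\ge3$.

Let $\boldsymbol\xi^c$ be the noise in class $c$. Let $P_R^c$ project onto the additive functions of the SNPs in $R$, evaluated on that class. Its rank is at most $3|R|$.

Condition on the genotypes of the class and apply Lemma 3(i) with $x=|R|\ell$. There are at most $d^r$ sets of size $r$ and at most $n$ classes. Hence, with probability at least $1-\delta$,

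$$\|P_R^c\boldsymbol\xi^c\|^2\le\kappa^2|R|(6+3\ell)\le5\kappa^2|R|\ell\qquad\text{for all }c,R.$$

The range of $P_R$ lies in the orthogonal direct sum of the ranges of the $P_R^c$. Therefore $\|P_R\boldsymbol\xi\|^2\le\sigma^2|R|$. Also $\|\boldsymbol\psi_j\|\le\kappa\sqrt n\le\Gamma\sigma$, so (2) holds. The amplitudes are independent of the genotypes and noise, so Theorem 1 applies conditionally on those variables.

Separately, condition on amplitudes for which $\|f_\rho\|_\infty\le\kappa$. Apply Lemma 3(ii) to every class and every set $R$, with $x=(|R|+1)\ell$. All these inequalities hold with probability at least $1-\delta$.

Sum them over the classes for the selected set and $g=f_{\mathbf z}$. Clipping does not increase the empirical error, so

$$n\|\pi(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_{\mathcal X}}}\le8\|\hat{\mathbf f}-\mathbf f\|^2+C\kappa^2(m+1)(|R|+1)\ell\le C\kappa^2(m+1)\ell\Delta.$$

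Insert (4) and use $\ell\le L/\delta$. The excluded events have total probability at most $7\delta$. □

## 5 Consequences for identification and linear regression

### 5.1 Important SNP discovery

The middle inequality in (3) says that the selected SNPs approximately reproduce each causal effect. Naming the causal SNP itself needs a further condition, since identical SNPs cannot be distinguished. For $j\in S$, define

$$\operatorname{sep}_j=\min\big\{\|P_{R'}^\perp w_j\boldsymbol\psi_j\|:j\notin R',\ |R'|\le\Delta\big\}.$$

Prune the output of Algorithm 1 to

$$\hat S=\big\{j\in R:\|(P_R-P_{R\setminus\{j\}})\mathbf y\|>\sigma\sqrt{|R|}\big\}.$$

**Corollary 6:** On the event (3), $R$ contains every causal locus with $\operatorname{sep}_j>\sigma\sqrt\Delta$. If all causal loci satisfy $\operatorname{sep}_j>2\sigma\sqrt\Delta$, then $\hat S=S$.

**Proof:** If $j\in S\setminus R$, then $R$ is admissible in the definition of $\operatorname{sep}_j$, and (3) gives $\operatorname{sep}_j\le\sigma\sqrt\Delta$. This proves the first claim.

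For the second, we have $S\subset R$. Let $Q=P_R-P_{R\setminus\{j\}}$ for $j\in R$. By (2), $\|Q\boldsymbol\xi\|\le\sigma\sqrt{|R|}$. If $j\notin S$, then $Q\mathbf f=0$, so $j$ is removed. If $j\in S$, then

$$\|Q\mathbf f\|=\|P_{R\setminus\{j\}}^\perp w_j\boldsymbol\psi_j\|>2\sigma\sqrt{|R|},$$

so $j$ is kept. □

For example, take the setting of Theorem 2 with $k,m,A,\delta,\kappa$ fixed and $d$ polynomial in $n$. Suppose each effect vector has squared norm of order $n$. Exact identification then tolerates small sets of other SNPs explaining all but a fraction $n^{-1+o(1)}$ of each effect.

### 5.2 Gaussian designs with unknown covariance

A standard benchmark for sparse regression has independent rows from $\mathcal N(0,\Sigma)$ and $\mathbf y=X\boldsymbol\beta+\boldsymbol\xi$, with independent $\mathcal N(0,\kappa^2)$ noise. Let $\beta_j=w_j\bar\beta_j$, where $\bar{\boldsymbol\beta}$ is any fixed $k$-sparse vector. Suppose the amplitudes are $A$-generic and independent of the design and noise.

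**Corollary 7:** Let $\Sigma$ be arbitrary and unknown. Suppose $4\le\Gamma\le2^d$ and $2n\bar\beta_j^2\Sigma_{jj}\le\Gamma^2\kappa^2$ for all $j$. Run the random schedule with $V_j=\operatorname{span}(\mathbf x_j)$ and $\sigma^2=5\kappa^2\log(2dn/\delta)$, and let $\Delta$ be given by (5). If $n\ge C\Delta\log(d/\delta)$, then with probability at least $1-6\delta$ the fitted coefficients satisfy

$$(\hat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)\le4\sigma^2\Delta/n.$$

**Proof:** For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Whiten the columns of each support of size at most $\Delta+k\le2\Delta$, and take a union bound. With probability at least $1-\delta$, every vector $\mathbf u$ with such a support satisfies

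$$\tfrac12\mathbf u^{\mathrm T}\Sigma\mathbf u\le\|X\mathbf u\|^2/n\le2\mathbf u^{\mathrm T}\Sigma\mathbf u.$$

The upper bound gives the second condition in (2). The first holds with probability at least $1-\delta$, as in the proof of Theorem 2. Apply Theorem 1, and then the lower bound with $\mathbf u=\hat{\boldsymbol\beta}-\boldsymbol\beta$. □

Suppose $k$, $A$, $1/\delta$ and $\log\Gamma$ are bounded by powers of $\log d$. Then $d^{o(1)}$ samples bring the prediction error below any fixed fraction of the noise variance, for every covariance matrix.

## 6 Conclusion

For sparse additive traits with random effect sizes, arbitrary LD does not force a choice between efficient computation and a fast learning rate. Noisy screening attains the rate $k^2(nd)^{o(1)}/n^{(m)}$ for bounded traits, and identifies the loci when they are sufficiently separated.

The guarantees are asymptotic, and we make no claim about performance at present cohort sizes. They do not cover effect sizes chosen adversarially with the design. It remains open whether the subpolynomial factor can be made polylogarithmic, and whether $k^2$ can be replaced by $k$.

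## References

Bickel,P.J., Ritov,Y. and Tsybakov,A.B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Bunea,F., Tsybakov,A.B. and Wegkamp,M.H. (2007) Aggregation for Gaussian regression. *Ann. Statist.*, **35**, 1674–1697.

Chandrasekaran,G. and Klivans,A. (2025) Learning juntas under Markov random fields. arXiv:2506.00764.

Chandrasekaran,G., Meka,R. and Stavropoulos,K. (2025) Sparse linear regression is easy on random supports. arXiv preprint.

Clarkson,K.L. (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, **42**, 488–499.

Davidson,K.R. and Szarek,S.J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Dwork,C. *et al.* (2015) Preserving statistical validity in adaptive data analysis. In *Proc. STOC*.

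Guan,Y. and Stephens,M. (2011) Bayesian variable selection regression for genome-wide association studies and other large-scale problems. *Ann. Appl. Stat.*, **5**, 1780–1815.

Gupte,A., Vafa,N. and Vaikuntanathan,V. (2024) Sparse linear regression and lattice problems. In *Proc. TCC*.

Györfi,L., Kohler,M., Krzyżak,A. and Walk,H. (2002) *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hsu,D., Kakade,S.M. and Zhang,T. (2012) A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, **17**, no. 52.

Kalai,A.T. and Teng,S.-H. (2008) Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

Kelner,J., Koehler,F., Meka,R. and Rohatgi,D. (2021) On the power of preconditioning in sparse linear regression. In *Proc. FOCS*.

Kelner,J., Koehler,F., Meka,R. and Rohatgi,D. (2023) Feature adaptation for sparse linear regression. In *Proc. NeurIPS*.

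Koltchinskii,V. and Yuan,M. (2010) Sparsity in multiple kernel learning. *Ann. Statist.*, **38**, 3660–3695.

Meier,L., van de Geer,S. and Bühlmann,P. (2009) High-dimensional additive modeling. *Ann. Statist.*, **37**, 3779–3821.

Meuwissen,T.H.E., Hayes,B.J. and Goddard,M.E. (2001) Prediction of total genetic value using genome-wide dense marker maps. *Genetics*, **157**, 1819–1829.

Russo,D. and Zou,J. (2016) Controlling bias in adaptive data analysis using information theory. In *Proc. AISTATS*.

Spielman,D.A. and Teng,S.-H. (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, **51**, 385–463.

Tian,X. and Taylor,J. (2018) Selective inference with a randomized response. *Ann. Statist.*, **46**, 679–710.

Wang,X. *et al.* (2018) Quantitative trait loci identification for brain endophenotypes via new additive model with random networks. *Bioinformatics*, **34**, i866–i874.

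Zhang,Y., Wainwright,M.J. and Jordan,M.I. (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*.

Zhang,Y., Wainwright,M.J. and Jordan,M.I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, **11**, 752–799.
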